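\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Reconstruction limits of convex compressed sensing for linear sparse
autoregressive signals: A critical order at low density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the smallest compression rate at which
a convex cost function can exactly reconstruct a linear sparse autoregressive
signal from Gaussian measurements. The signal lives on a $d$-dimensional
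lattice and has order $m>d/2$. It is driven by Bernoulli--Gaussian innovations
of small density $\rho$, and its correlation length is comparable to their
spacing. The cost may depend on the law of the signal, but not on the
measurement matrix. The best rate is of order $\rho\ln(1/\rho)$ for $m<d/2+2$,
$\rho\ln\ln(1/\rho)$ for $m=d/2+2$, and $\rho$ for $m>d/2+2$, and a multiscale
linear program attains it. We also find the order of the limit of the usual
$\ell_1$ cost, which is as large as $\rho^{d/m}$ when $m>d$.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) seeks a structured signal $x^0\in\Real^N$ from $P$
linear measurements $y=Fx^0$. Here the entries of $F$ are independent and
identically distributed (i.i.d.) centered Gaussian variables, independent of
$x^0$, and $\alpha=P/N$ is the compression rate. Given a convex cost
$E:\Real^N\to\Real$, one solves
\begin{equation}\label{prog}
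 \text{minimize } E(x)\quad\text{subject to } Fx=y .
\end{equation}
We say that the reconstruction \emph{succeeds} if $x^0$ is the unique
minimizer.

For i.i.d.\ signals with a density $\rho$ of non-zero entries, the $\ell_1$
cost has a known critical rate $\alpha_c$, which behaves as $2\rho\ln(1/\rho)$
for small $\rho$ \cite{DT,KWT}. Takeda and Kabashima \cite{TK} extended the
replica computation of $\alpha_c$ to correlated sources and general costs.
They evaluated it for a first-order sparse autoregressive process, SAR(1),
with the total variation (TV) cost, and proposed higher orders and images as
the next cases. Their scheme takes $E$ as an input, so it leaves open how far
$\alpha_c$ can be lowered by a better choice of $E$.

Later work identified the limit of any given convex cost with a statistical
dimension \cite{ALMT}, and related that of TV to a denoising risk
\cite{DJM,ZXCL}. A signal with $s$ jumps can require order $\sqrt{sN}$
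measurements under TV \cite{CX}, whereas order $s\ln^2N$ suffices for well
separated jumps \cite{GMS}. For differences of any order, the cone estimates
of \cite{GLCS} give order $s\ln(eN/s)$ under a minimum spacing condition.
Barriers for whole classes of convex costs are known for signals described by
the distribution of their individual entries \cite{CM}, and optimal costs have
been studied under other criteria in \cite{TGV,LOSC}. We know of no published
result that gives the best convex rate for sources of general order and
dimension.

The purpose of this article is to find this rate, up to constants and for small
$\rho$, for a linear counterpart of SAR(1) of any order $m>d/2$ in any
dimension $d$. We prove a lower bound for every convex cost that is independent
of $F$, and construct a cost that matches it. A bounded number of measurements
per innovation suffices if and only if $m>d/2+2$. We also assess the $\ell_1$
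cost, the direct extension of the choice made in \cite{TK}. Table~\ref{tab}
shows the outcome for time series and images. For a time series of third order,
for example, changing the cost lowers the rate from order $\rho^{1/3}$ to order
$\rho$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
source & order & $\ell_1$ cost & best convex cost\\
\hline
time series ($d=1$) & $m=1$ & $\rho\ln(1/\rho)$ & $\rho\ln(1/\rho)$\\
 & $m=2$ & $\rho^{1/2}$ & $\rho\ln(1/\rho)$\\
 & $m\ge3$ & $\rho^{1/m}$ & $\rho$\\
images ($d=2$) & $m=2$ & $\rho\ln(1/\rho)$ & $\rho\ln(1/\rho)$\\
 & $m=3$ & $\rho^{2/3}$ & $\rho\ln\ln(1/\rho)$\\
 & $m\ge4$ & $\rho^{2/m}$ & $\rho$\\
\hline
\end{tabular}
\caption{Order of the critical rate for the source (\ref{model}) at small
$\rho$.}\label{tab}
\end{table}

\section{Geometric analysis: Tools for a general cost}

Signals are functions on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, and
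$N=L^d$. We write $|\cdot|$ for the Euclidean norm, $e_t$ for the unit vector
at the site $t$, and $f^t$ for the translate of $f$ by $t$. The Fourier
transform is $\hat f(\omega)=\sum_zf(z)e^{-i\omega\cdot z}$, for
$\omega\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$.

The \emph{innovations} $\xi_t$, $t\in\Lambda$, are i.i.d., equal to zero with
probability $1-\rho$ and standard normal otherwise. The points of their support
$T$ are called \emph{spikes}, and $s_t=\operatorname{sgn}\xi_t\in\{0,\pm1\}$.
The vector $g$ is standard Gaussian in $\Real^\Lambda$ and independent of
$\xi$. All limits are taken as $L\to\infty$ at fixed $\rho$, and ``with high
probability'' (w.h.p.) refers to this limit.

Let $\cC$ be the closed cone generated by $\{x-x^0:E(x)\le E(x^0)\}$, and let
$\cC^\circ$ be its polar, which contains the subdifferential $\partial E(x^0)$.
The statistical dimension is
\begin{equation}\label{delta}
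 \delta=\Ex_g\dist(g,\cC^\circ)^2=N-\Ex_g\dist(g,\cC)^2 .
\end{equation}
We use Theorem II of \cite{ALMT}: for fixed $x^0$ and $0<\eta<1$, the program
(\ref{prog}) succeeds with probability at least $1-\eta$ if
$P\ge\delta+\sqrt{8N\ln(4/\eta)}$, and with probability at most $\eta$ if
$P\le\delta-\sqrt{8N\ln(4/\eta)}$. It is therefore enough to bound $\delta/N$
w.h.p.

An upper bound follows from a subgradient close to $g$. For a lower bound valid
for all $E$, we use the fact that exchanging two innovations preserves the law
of the source, and so cannot raise a cost on average. Let $x^0=S\xi$, where
$\|S\|$ stays bounded as $L\to\infty$, and let $x^{tt'}$ be the signal obtained
by exchanging $\xi_t$ and $\xi_{t'}$. Fix $w_1,\dots,w_q>0$. For each $L$, let
$\nu_1,\dots,\nu_q$ be even probability vectors on $\Lambda$, and let
$\zeta_1,\dots,\zeta_q$ be vectors whose Fourier transforms are bounded
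uniformly in $L$. Put $\gamma_{ti}=\ip g{\zeta_i^t}$ and
\begin{equation}\label{h}
 h=\sum_{i,t,t'}w_i\,\nu_i(t'-t)\,(s_t\gamma_{ti})_+\,
 \one\{\xi_{t'}=0\}\,(x^{tt'}-x^0).
\end{equation}

\begin{lemma}\label{exchange}
Suppose that $\Ex\ip gh\ge aN$ and $\Ex|h|^2\le bN$ for large $L$, with
$a,b>0$. Then for every deterministic sequence of convex costs,
$\delta\ge a^2N/(2b)$ w.h.p.
\end{lemma}

\begin{proof}
We probe $\delta$ by projecting a slightly perturbed signal onto a sublevel
set, a device familiar from denoising \cite{OH}.

First, if $f$ is convex and $1$-Lipschitz, then
\begin{equation}\label{var}
 \operatorname{Var}f(x^0)\le\|S\|^2\,\Ex\max_t(\xi_t^2+1)=O(\ln N).
\end{equation}
Indeed, replacing $\xi_t$ by an independent copy $\xi'_t$ lowers $f(S\xi)$ by
at most $v_t(\xi_t-\xi_t')$, where $v$ is a subgradient of $f\circ S$ at $\xi$
and $|v|\le\|S\|$. The one-sided Efron--Stein inequality
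\cite[Theorem 3.1]{BLM} gives (\ref{var}).

Fix $0<\eta<1$, let $E_\eta$ be an $\eta$-quantile of $E(x^0)$, and put
$\cK=\{E\le E_\eta\}$. Since $\dist(x^0,\cK)$ vanishes with probability at
least $\eta$, (\ref{var}) yields $\Ex\dist(x^0,\cK)^2=O(\ln N)$. For fixed
$\tau>0$ let $f=\dist(\cdot,\cK)^2/(2\tau)$ and $u=\nabla f(x^0+\tau g)$. Then
$|u|\le|g|+\dist(x^0,\cK)/\tau$, so $\Ex|u|^2\le2N$ for large $L$. By convexity,
\[
 \Ex\ip uh\le\sum_{i,t,t'}w_i\nu_i(t'-t)\,\Ex\Big[(s_t\gamma_{ti})_+
 \one\{\xi_{t'}=0\}\big(f(x^{tt'}+\tau g)-f(x^0+\tau g)\big)\Big].
\]

Replace $(s_t\gamma_{ti})_+$ by its mean over $g$, which is
$\one\{\xi_t\ne0\}|\zeta_i|/\sqrt{2\pi}$. By exchangeability, the expectation
becomes $|\zeta_i|/\sqrt{2\pi}$ times
\[
 \Ex\big[(\one\{\xi_{t'}\ne0,\ \xi_t=0\}-\one\{\xi_t\ne0,\ \xi_{t'}=0\})
 f(x^0+\tau g)\big].
\]
This is antisymmetric in $(t,t')$, so the sum vanishes. To bound the error of
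the replacement, condition on the part of $g$ orthogonal to $\zeta_i^t$. The
one-dimensional Gaussian Poincar\'e inequality gives, for fixed $x$ and $s_t$,
\[
 \big|\operatorname{Cov}_g\big((s_t\gamma_{ti})_+,f(x+\tau g)\big)\big|
 \le\tau\big(\Ex_g\ip{\nabla f(x+\tau g)}{\zeta_i^t}^2\big)^{1/2}.
\]
The signals $x^{tt'}$ and $x^0$ have the same law, and
$\sum_t\ip u{\zeta_i^t}^2\le\|\hat\zeta_i\|_\infty^2|u|^2$. Hence
\[
 \Ex\ip uh\le2\tau\sum_{i,t}w_i\big(\Ex\ip u{\zeta_i^t}^2\big)^{1/2}
 \le3\tau N\sum_iw_i\|\hat\zeta_i\|_\infty .
\]
Choose $\tau$ so that this is at most $aN/10$. The Cauchy--Schwarz inequality,
applied to $\Ex\ip{g-u}h$, gives $\Ex|g-u|^2\ge0.8\,a^2N/b$.

The point $x^0+\tau(g-u)$ is the projection of $x^0+\tau g$ onto $\cK$, and $u$
is an outer normal there. Thus $\ip u{g-u}\ge-|u|\dist(x^0,\cK)/\tau$.
Expanding $|g|^2=|u+(g-u)|^2$ now gives $\Ex|u|^2\le N-0.8\,a^2N/b+o(N)$.
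Apply (\ref{var}) to the convex $1$-Lipschitz function
$x\mapsto(\Ex_g\dist(x+\tau g,\cK)^2)^{1/2}$. It follows that
$\Ex_g|u|^2\le N-a^2N/(2b)$ w.h.p.

With probability at least $1-\eta$ we also have $E(x^0)\ge E_\eta$. Then
$\cK\subset x^0+\cC$, and $\Ex_g|u|^2\ge N-\delta$ by (\ref{delta}). Since
$\eta$ is arbitrary, the lemma follows.
\end{proof}

\section{Application: Sparse autoregressive sources of general order}

\subsection{Model and reconstruction limits}

Fix $d\ge1$ and a real number $m>d/2$, and put
\[
 H=m-d/2,\qquad R=\rho^{-1/d}.
\]
Thus $R$ is the typical spacing of the spikes. Let $A$ be a real convolution
operator on $\Lambda$, and define the source by
\begin{equation}\label{model}
 Ax^0=\xi,\qquad
 C_A^{-1}\le\frac{|\hat A(\omega)|}{(R^{-1}+|\omega|)^m}\le C_A ,
\end{equation}
where $C_A$ is independent of $\rho$ and $L$. We write $S=A^{-1}$.

For $d=1$ and integer $m$, one may take for $A$ the $m$-th power of
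$x_t\mapsto x_t-(1-\rho)x_{t-1}$. For $m=1$ this source has the same limiting
autocorrelation as SAR(1) of \cite{TK} with $r=0$, but it relaxes slowly between
jumps instead of pausing. In any dimension one may take
$A=(R^{-2}-\Delta)^{m/2}$, with $\Delta$ the lattice Laplacian. This is a
Mat\'ern field of smoothness $H$ \cite{LRL} driven by sparse noise \cite{UT}.

Define
\[
 \Phi=\begin{cases}\rho\ln(1/\rho),&H<2,\\ \rho\ln\ln(1/\rho),&H=2,\\
 \rho,&H>2,\end{cases}
 \qquad
 \Psi=\begin{cases}\rho,&m<d,\\ \rho\sqrt{\ln(1/\rho)},&m=d,\\
 \rho^{d/m},&m>d.\end{cases}
\]
From now on $c,C,\rho_0$ are positive constants that depend only on $d,m,C_A$.
We assume $0<\rho\le\rho_0$, and $P/N\to\alpha$ as $L\to\infty$.

\begin{theorem}\label{best}
Let $x^0$ follow (\ref{model}).
\begin{itemize}
\item[(a)] If $\alpha\le c\Phi$, then (\ref{prog}) fails w.h.p.\ for every
sequence of convex costs. The costs may depend on $L$, $\rho$ and $A$, but not
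on $F$ or $x^0$.
\item[(b)] If $\alpha\ge C\Phi$, then (\ref{prog}) succeeds w.h.p.\ for the
cost (\ref{cost}) below, for which it is a linear program of size polynomial
in $N$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lone}
Let $x^0$ follow (\ref{model}), and let $E(x)=\|Ax\|_1$. Then (\ref{prog})
fails w.h.p.\ if $\alpha\le c\max(\Phi,\Psi)$, and succeeds w.h.p.\ if
$\alpha\ge C\max(\Phi,\Psi)$.
\end{theorem}

The value $H=2$ has a simple meaning. A subgradient must follow a Gaussian
field of smoothness $H$ and yet have an extremum at each spike. For $H>2$ one
parabola enforces the extremum, while for $H<2$ a new correction is needed at
every length scale.

\subsection{Lower bound for every convex cost}

We prove Theorem~\ref{best}(a). If $\alpha<\rho$, then $P<|T|$ w.h.p. Given
such $F$ and $T$, each fiber of the map $\xi_T\mapsto FS\xi$ has positive
dimension and contains at most one point at which (\ref{prog}) succeeds. By
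Fubini's theorem, success has probability zero. This settles $H>2$.

Let $H\le2$. For $r\ge1$, let $\mu_r$ be the uniform probability vector on the
lattice ball $\{|z|\le r\}$, and let $\varphi_r=\mu_r-e_0$. Since
$-\hat\varphi_r(\omega)=\sum_z\mu_r(z)(1-\cos\omega\cdot z)$,
\begin{equation}\label{phi}
 |\hat\varphi_r(\omega)|\le2\min(1,r^2|\omega|^2),\qquad
 |\hat\varphi_r(\omega)|\ge cr^2|\omega|^2\quad\text{if }|\omega|\le1/r .
\end{equation}
For $i\ge0$ set
\[
 r_i=2^{-i}R,\quad w_i=r_i^{-H}\quad(H<2);\qquad
 r_i=2^{-2^i}R,\quad w_i=2^{-i/2}r_i^{-2}\quad(H=2).
\]
Let $q$ be the last index with $r_q\ge R^{H/m}$. As $H<m$, we have
$\rho q\ge c\Phi$. For $1\le i\le q$ put $\nu_i=\mu_{r_i}$ and
$\psi_i=w_iS\varphi_{r_i}$. Let $\zeta_i$ be the projection of $\psi_i$ onto
the frequency band $\Omega_i=\{1/r_{i-1}<|\omega|\le1/r_i\}$. For large $L$,
\begin{equation}\label{gram}
 c\le|\zeta_i|\le C,\qquad |\hat\zeta_i|^2\le C/\rho,\qquad
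 |\ip{\psi_i}{\psi_j}|\le C2^{-c|i-j|}.
\end{equation}

To see this, replace frequency sums by integrals, as we may at fixed $\rho$.
On $\Omega_i$, the quantity $|\hat\psi_i|^2$ is comparable to
$w_i^2r_i^4|\omega|^{4-2H-d}$. Its integral is of order one, and it is at most
$|\omega|^{-d}\le1/\rho$. This proves the first two claims. For the third, let
$i\ge j$. If $H<2$, fix $0<\varepsilon<\min(H,2-H)$ and use
$|\hat\varphi_{r_i}|\le2(r_i|\omega|)^{H+\varepsilon}$ to obtain
\[
 |\ip{\psi_i}{\psi_j}|\le C\Big(\frac{r_i}{r_j}\Big)^{\varepsilon}
 \int(r_j|\omega|)^{\varepsilon-H}\min(1,r_j^2|\omega|^2)
 \frac{d\omega}{|\omega|^d}\le C2^{-\varepsilon(i-j)}.
\]
If $H=2$, then
\[
 |\ip{\psi_i}{\psi_j}|\le C2^{-(i+j)/2}\int
 \frac{|\omega|^2\min(|\omega|^2,r_j^{-2})}{(R^{-1}+|\omega|)^{d+4}}\,d\omega
 \le C2^{-(i+j)/2}\ln\frac R{r_j}\le C2^{-(i-j)/2}.
\]

We compare the vector $h$ of (\ref{h}) with
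\[
 h_0=\sum_{i,t}(s_t\gamma_{ti})_+\,\xi_t\,\psi_i^t .
\]
When $\xi_{t'}=0$, we have $x^{tt'}-x^0=\xi_tS(e_{t'}-e_t)$. Inserting this in
(\ref{h}) and then dropping the indicator gives $h_0$. Also
$\Ex[(s_t\gamma_{ti})_+\xi_t\mid g]=\rho\gamma_{ti}/\sqrt{2\pi}$. Therefore
\[
 \Ex\ip gh=(1-\rho)\Ex\ip g{h_0}
 =\frac{(1-\rho)\rho N}{\sqrt{2\pi}}\sum_i|\zeta_i|^2\ge c\rho qN .
\]

In $\Ex|h_0|^2$, the terms with equal sites contribute at most $C\rho qN$, by
(\ref{gram}). Because the bands are disjoint, the other terms contribute
\[
 \frac{\rho^2}{2\pi}\sum_i\sum_{t\ne t'}
 \ip{\zeta_i^t}{\zeta_i^{t'}}\ip{\psi_i^t}{\psi_i^{t'}}
 \le\frac{\rho^2}{2\pi}\sum_i\sum_\omega|\hat\zeta_i(\omega)|^4\le C\rho qN .
\]
Here we added the non-negative terms $t=t'$ and used Parseval's identity.

Finally, $h_0-h=\sum_iw_iS\epsilon_i$, where
\[
 |\epsilon_i(z)|\le\one\{z\in T\}\sum_{t\in T\setminus\{z\}}\nu_i(t-z)
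 \big(|\gamma_{ti}\xi_t|+|\gamma_{zi}\xi_z|\big).
\]
Thus $\Ex\epsilon_i(z)^2\le C\rho(\rho^2+\rho r_i^{-d})\le C\rho^2r_i^{-d}$.
Using $\|S\|\le CR^H\rho^{-1/2}$, $w_i\le r_i^{-H}$ and $r_q^m\ge R^H$, we get
\[
 \big(\Ex|h_0-h|^2\big)^{1/2}\le C\sqrt{\rho N}\,R^H\sum_{i\le q}r_i^{-m}
 \le C\sqrt{\rho N}.
\]
Hence $\Ex|h|^2\le C\rho qN$. Lemma~\ref{exchange} gives $\delta\ge c\rho qN$
w.h.p., which proves Theorem~\ref{best}(a).

\subsection{A multiscale cost that attains the bound}

\paragraph{Atoms.}
Fix an integer $\kappa>\max(m,3)$. A function on $\Lambda$ is
\emph{$r$-smooth of size $\sigma$} if, for $0\le i\le\kappa$, its $i$-th
differences along each axis are bounded by $\sigma r^{-i}$. Bounds on the
derivatives of a smooth extension imply such bounds. By the Leibniz rule, sizes
multiply under products, up to a constant.

For each dyadic $r\le R$, fix a smooth partition of unity $\{\pi_Q\}$ on the
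continuous torus $(\Real/L\mathbb Z)^d$. We take at most $CNr^{-d}$
non-negative functions with bounded overlap, with
$|\partial^\beta\pi_Q|\le Cr^{-|\beta|}$ for $|\beta|\le\kappa$, and with
supports $Q$ of diameter at most $C_*r$, where $C_*=C_*(d)\ge4$.

An \emph{$r$-atom} is an $r$-smooth function whose support has diameter at most
$C_*r$. If its size is $\sigma$, its \emph{weight} is $\sigma r^{-H}$. We need
a lattice form of a standard estimate for smooth atoms \cite{FJ}.

\begin{lemma}\label{atoms}
Let $f$ be a sum of atoms with dyadic scales $1\le r\le2R$, whose supports have
bounded overlap at each scale. Then $|A\tr f|^2$ is at most $C$ times the sum
of their squared weights.
\end{lemma}

\begin{proof}
Let $f_r$ be the sum of the $r$-atoms and $V_r$ the sum of their squared
weights. With $\nabla_l$ the difference along the $l$-th axis,
$|f_r|^2+r^{2\kappa}\sum_l|\nabla_l^\kappa f_r|^2\le Cr^{2m}V_r$. In terms of
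$y_r=r(R^{-1}+|\omega|)$, this gives
$N^{-1}\sum_\omega(1+y_r)^{2\kappa}|\hat f_r|^2\le Cr^{2m}V_r$. By the
Cauchy--Schwarz inequality,
\[
 |\hat A|^2|\hat f|^2\le C\Big(\sum_r\frac{y_r^{2m}}{(1+y_r)^{2\kappa}}\Big)
 \sum_rr^{-2m}(1+y_r)^{2\kappa}|\hat f_r|^2 .
\]
The first sum is bounded because $0<m<\kappa$. Summing over $\omega$ proves the
claim.
\end{proof}

\paragraph{The cost.}
Let $M=3/H$, $3$ or $2/(H-2)$ according as $H<2$, $H=2$ or $H>2$. Fix
$\theta>0$ with $\max\{1,M,2H(M+1)\}\,\theta\le1/4$.

Given an integer $J\ge0$ with $2^J\le R$, divide the levels $J,J-1,\dots,0$
into consecutive \emph{blocks}, starting from the top. A block with top level
$b$ has \emph{depth} $n=J-b$ and bottom level $a=\max(0,b-B+1)$, where
\[
 B=1\quad(H\ne2),\qquad B=1+\lfloor\theta n\rfloor\quad(H=2).
\]
For $H=2$ there are at most $C\ln(J+2)$ blocks. To each block we attach
\[
 D=2^{\theta n},\qquad K=b+\lceil M\theta n\rceil,\qquad
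 \lambda=C_0\,2^{HK}/D .
\]
Note that $2^{K-b}\ge D^M$, that $K\le\min(J,\,J+1-3n/4)$, and that
$\sum_{\rm blocks}1/D\le C$. Let $\cU$ be the polytope of all $u$ with
$\|u\|_\infty\le1$ that are $2^a$-smooth of size $C_1$. The constants $C_0$ and
$C_1$ are fixed in the proof of Lemma~\ref{cert}. With
$J=\lfloor\log_2R\rfloor$, define
\begin{equation}\label{cost}
 E(x)=\sum_{\rm blocks}\lambda\sum_Q\ \max_{u\in\cU}\ \ip{\pi_Qu}{Ax},
\end{equation}
where $Q$ runs over the partition at scale $2^a$. Dualizing each maximum turns
(\ref{prog}) into a linear program of polynomial size.

Each term of (\ref{cost}) is a localized analogue of the total generalized
variation of \cite{BKP}. It acts like the $\ell_1$-norm on a single spike, but
lets nearby spikes of opposite signs cancel.

\paragraph{Isolated spikes.}
Call a spike \emph{isolated} for a block if no other spike lies within distance
$C_*2^K$, and \emph{crowded} otherwise. As in super-resolution \cite{CF}, we
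build subgradients by prescribing values and gradients at the spikes.

\begin{lemma}\label{cert}
Let $1\le2^J\le R$. For every $\xi$ there are functions $v$, one per block and
depending on $g$, such that $v/\lambda\in\cU$, $v(t)=s_t\lambda$ at every
isolated spike, and
\[
 \Ex_g\Big|g-A\tr\sum_{\rm blocks}v\Big|^2
 \le C\big(N2^{-dJ}+|T|\,\Phi/\rho\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.}
Let $\Pi_j$ project onto the frequencies $2^{-j}<|\omega|\le2^{1-j}$ for
$1\le j\le J$, and let $\Pi_0$ project onto $|\omega|>1$. The fields
$G_j=S\tr\Pi_jg$ are independent, and
$\Ex|g-A\tr\sum_jG_j|^2\le CN2^{-dJ}$. Extend $G_j$ to the continuous torus by
the real part of its Fourier series. For $|\beta|\le\kappa+1$, the variable
$\partial^\beta G_j(z)$ is centered Gaussian with variance at most
$C2^{2(H-|\beta|)j}$. For a set $U$ put
\[
 X_j(U)=\max_{|\beta|\le\kappa}\ \sup_U\ 2^{(|\beta|-H)j}|\partial^\beta G_j| .
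\]
Cover $U$ by balls of radius $2^j$ and apply the Sobolev embedding
$W^{\kappa+1,p}\subset C^\kappa$ on each. For $p>d$ and $k\ge j$ this gives
\begin{equation}\label{mom}
 \Ex X_j(U)^p\le C_p\,2^{d(k-j)}\quad\text{if }\operatorname{diam}U\le C_*2^k .
\end{equation}

Write $G_j=\sum_Q\pi_QG_j$ at scale $2^j$, and form $G'_j$ by discarding the
terms with $X_j(Q)>2^{\theta(J-j)}$. Each discarded term is an atom of weight
$CX_j(Q)$. Lemma~\ref{atoms} and (\ref{mom}) with $p=2+(d+1)/\theta$ give
\[
 \Ex\Big|A\tr\sum_j(G_j-G_j')\Big|^2
 \le C\sum_jN2^{-dj}2^{-(d+1)(J-j)}\le CN2^{-dJ}.
\]
The fields $G_j'$ are independent and symmetric in law. For $|\beta|\le\kappa$,
\begin{equation}\label{trunc}
 |\partial^\beta G_j'(z)|\le C2^{(H-|\beta|)j}
 \min\{2^{\theta(J-j)},X_j(\{z\})\}.
\end{equation}

\emph{Step 2: correction at one spike.}
Fix a block and put $\Gamma=\sum_{j=a}^bG'_j$. Take a smooth $\chi$ with values
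in $[0,1]$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$, and let
$\chi_k(z)=\chi(2^{-k}z)$. Consider an isolated spike, placed at the origin. Let
$\Gamma_1$ be the first-order Taylor polynomial of $\Gamma$ at $0$, multiplied
by $\chi_b$ if $H<2$, and let $Z=\Gamma-\Gamma_1$. We shall choose $c_k\ge0$
such that $W(z)=|z|^2\sum_{k=b+1}^{K+1}c_k\chi_k(z)$ satisfies
\begin{equation}\label{W}
 |Z|\le W\ \text{ on }\{|z|\le2^K\},\qquad \sum_k4^kc_k\le C2^{HK}/D .
\end{equation}
The correction at this spike is
\begin{equation}\label{corr}
 \chi_K\big(s_0(\lambda-W)-\Gamma_1\big).
\end{equation}
Up to signs, it consists of the atom $\lambda\chi_K$ of weight $CC_0/D$, a
$2^k$-atom of weight $C2^{(2-H)k}c_k$ for each $k$, and the atom
$\chi_K\Gamma_1$.

\emph{Case $H>2$.} By (\ref{trunc}), $|Z|\le C2^{(H-2)b}D|z|^2$. Take
$c_{K+1}=C2^{(H-2)b}D$ and all other $c_k=0$. Since $2^{(H-2)(K-b)}\ge D^2$,
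condition (\ref{W}) holds, and all the atoms have weight at most $C/D$.

For $H\le2$, let $Y$ be the supremum of $|Z|/|z|^2$ over $0<|z|\le2^b$, and let
$Y_k$ be its supremum over $2^{k-2}\le|z|\le2^{k-1}$. Take
\[
 c_k=Y_k+(Y/B)\,\one\{k\le b+B\}.
\]
As $b+B\le K+1$, the first part of (\ref{W}) holds.

\emph{Case $H<2$.} Here $B=1$, and (\ref{trunc}) gives
\[
 4^kc_k\le C2^{Hb}\min\{D,\ X_b(\{|z|\le2^k\})\}.
\]
The second part of (\ref{W}) follows from $K-b+1\le CD$ and
$2^{H(K-b)}\ge D^3$. By (\ref{mom}) with $p$ large, the weight at scale $2^k$
has $L^2$ norm at most $C2^{-c(k-b)}$. The same bound, with $k=b$, holds for
the $2^b$-atom $\chi_K\Gamma_1$.

\emph{Case $H=2$.} Within the block, $2^{\theta(J-j)}\le D^2$. For $k\ge j$,
consider the supremum over $|z|\le2^k$ of the absolute difference between $G_j'$
and its first-order Taylor polynomial. By (\ref{mom}) and (\ref{trunc}), it is
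at most $CD^22^{j+k}$, and its $L^2$ norm is at most $C2^{j+k}$. Summing over
$j$, and using the bound on second derivatives for $Y$, we get
\[
 Y_k\le CD^22^{b-k},\qquad \|Y_k\|_{L^2}\le C2^{b-k},\qquad Y\le CBD^2 .
\]
Since $2^{K-b}\ge D^3$ and $2^B\le2D$, the second part of (\ref{W}) follows.
The $2^K$-atom $\chi_K\Gamma_1$ has weight $CD^22^{b-K}\le C/D$.

We also have $\Ex Y^2\le CB$. To prove it, split $\{|z|\le2^b\}$ into the shells
$2^{k-1}<|z|\le2^k$, $a\le k\le b$, and the inner ball, for which we set
$k=a-1$. On the $k$-th piece, use the bound just obtained for the levels
$j\le k$, and a second-order Taylor expansion for $j>k$. The remainder of level
$j$ is at most $C2^{k-j}|z|^2X_j(\{|z|\le2^j\})$. Thus
\[
 \frac{|Z(z)|}{|z|^2}\le\Big|\sum_{j=k+1}^b\nabla^2G_j'(0)\Big|+U_k,
 \qquad \Ex U_k^2\le C .
\]
The Hessians are independent and centered, with bounded second moments. Doob's
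inequality bounds the second moment of their largest partial sum by $CB$.
Moreover $\Ex\max_kU_k^2\le C(B+1)$, and the claim follows.

\emph{Step 3: admissibility.}
Let $v$ be $\Gamma$ plus the corrections (\ref{corr}) at all isolated spikes.
These corrections have disjoint supports. By (\ref{trunc}) and (\ref{W}), the
functions $\Gamma$, $W$ and $\chi_K\Gamma_1$ are $2^a$-smooth of size
$C2^{HK}/D$, with $C$ independent of $C_0$. Choose $C_0$ so that
$|\Gamma|\le\lambda$ and $W\le\lambda$. Near the spike,
\[
 v=(1-\chi_K)\Gamma+\chi_K\big(s_0(\lambda-W)+Z\big)
\]
is a convex combination of numbers in $[-\lambda,\lambda]$, and
$v(0)=s_0\lambda$. Hence $v/\lambda\in\cU$ for a large enough constant $C_1$.

\emph{Step 4: total weight.}
At each spike, merge the atoms of equal scale that come from different blocks.
A spike carries a $2^k$-atom only if no other spike lies within $C_*2^{k-1}$,
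so Lemma~\ref{atoms} applies. We bound the expected sum of squared weights at
one spike by treating three kinds of contributions separately.
\begin{itemize}
\item The weights $C/D$ are summable over the blocks and contribute at most
$C$. For $H>2$ there are no others.
\item The weights with $L^2$ norm $C2^{-c(k-b)}$ contribute at most
$C\sum_k(\sum_{b\le k}2^{-c(k-b)})^2$, where $b$ runs over the top levels of the
blocks. This is at most $C$ per block.
\item For $H=2$, a block puts the weight $CY/B$ on $B$ scales, which contributes
$C\,\Ex Y^2/B\le C$. A scale $k$ receives such a weight only from depths $n$
with $J-k+1\le n\le(J-k+1)/(1-\theta)$. Successive depths grow by a factor of
at least $1+\theta$, so at most two blocks share a scale.
\end{itemize}
The total is at most $C(J+1)$, $C\ln(J+2)$ or $C$ according as $H<2$, $H=2$ or
$H>2$. In each case it is at most $C\Phi/\rho$. Together with Step 1, this
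proves the lemma.
\end{proof}

\paragraph{Crowded spikes.}
The law of large numbers for variables with finite-range dependence shows that
w.h.p.\ $|T|\le2\rho N$ and, for all $0\le k\le J$,
\begin{equation}\label{count}
 \#\{t\in T:\text{another spike lies within }C_*2^k\}\le C\rho^22^{dk}N .
\end{equation}
Fix such a $\xi$. A block of depth $n$ then has at most $C\rho N2^{-3n/4}$
crowded spikes.

Take $J=\lfloor\log_2R\rfloor$. If a window $Q$ contains no crowded spike, it
contains at most one spike, and $u_Q=v/\lambda$ attains the maximum in
(\ref{cost}) at $x^0$. For every other window let $u_Q$ be any maximizer. Then
\[
 A\tr\sum_{\rm blocks}\lambda\sum_Q\pi_Qu_Q\in\partial E(x^0).
\]
In each block, $\lambda\sum_Q\pi_Qu_Q-v$ is a sum of $2^a$-atoms of size
$C\lambda$, at most $C$ of them per crowded spike. Each has squared weight at
most $C2^{2H(K-a)}\le C2^{2H(M+1)\theta n}\le C2^{n/4}$. By Lemma~\ref{atoms},
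\begin{equation}\label{crowd}
 \Big|A\tr\Big(\lambda\sum_Q\pi_Qu_Q-v\Big)\Big|^2\le C\rho N2^{-n/2}.
\end{equation}
Add the blocks by the triangle inequality and use Lemma~\ref{cert}. By
(\ref{delta}), $\delta\le C\Phi N$, which proves Theorem~\ref{best}(b).

\subsection{Assessment of the $\ell_1$ cost}

We prove Theorem~\ref{lone}. Let $\cU_s$ be the set of $u$ with
$\|u\|_\infty\le1$ and $u=s$ on $T$. For $\xi\ne0$, the polar cone is
$\cC^\circ=\{\lambda A\tr u:\lambda\ge0,\ u\in\cU_s\}$. Put
$R_*=\Psi^{-1/d}\le R$.

\paragraph{Success.}
Apply Lemma~\ref{cert} with $J=\lfloor\log_2R_*\rfloor$, and assume
$|T|\le2\rho N$ and (\ref{count}). For a crowded spike $t$ of a block, let $r_t$
be the largest dyadic number in $[1,2^a]$ such that no other spike lies within
$2r_t$, and let $r_t=1$ if there is none. Add to $v$ the function
\[
 \chi\big((z-t)/r_t\big)\,\big(s_t\lambda-v(z)\big).
\]
On the lattice these functions have disjoint supports, each containing only its
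own spike. The modified $v$ therefore lies in $\lambda\cU_s$, so
$A\tr\sum_{\rm blocks}v\in\cC^\circ$.

Each added function is an $r_t$-atom of size $C\lambda$. Those with $r_t=2^a$
obey the bound in (\ref{crowd}). By (\ref{count}), at most $C\rho^22^{dk}N$ of
them have $r_t=2^k<2^a$. Since $\sum_{\rm blocks}\lambda\le C2^{HJ}$,
Lemma~\ref{atoms} and the triangle inequality give
\[
 \frac\delta N\le C\Big(\Phi+2^{-dJ}
 +\rho^22^{2HJ}\sum_{k=0}^J2^{2(d-m)k}\Big).
\]
The last term is of order $\rho^2R_*^d$, $\rho^2R_*^d\ln R_*$ or
$\rho^2R_*^{2m-d}$ according as $m<d$, $m=d$ or $m>d$. In each case it is of
order $\Psi$. Hence $\delta\le C(\Phi+\Psi)N$ w.h.p.

\paragraph{Failure.}
By Theorem~\ref{best}(a), it remains to show that $\delta\ge c\Psi N$ w.h.p.\
when $m\ge d$. Let $I=\sum_{0<|z|\le R}|z|^{-2H}$. Then $\rho^2I$ is comparable
to $R_*^{-2m}$. We first prove that w.h.p.
\begin{equation}\label{pairs}
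 \min_{u\in\cU_s}|A\tr u|^2\ge c\rho^2IN .
\end{equation}

For $0<|t-t'|\le R$, define by convolution
\[
 \psi_{tt'}=(e_0-\mu_r)^{*\kappa}*(e_t-e_{t'}),\qquad r=C_2|t-t'| .
\]
Since $\|\mu_r*(e_t-e_{t'})\|_1\le C/C_2$, a large constant $C_2$ ensures that
$\|\psi_{tt'}-(e_t-e_{t'})\|_1\le1$. By (\ref{phi}),
\[
 |S\psi_{tt'}|^2\le C\int|\omega|^{-2m}\min(1,r|\omega|)^{4\kappa}\,d\omega
 \le C|t-t'|^{2H}.
\]
Let $f=\sum(s_t-s_{t'})|t-t'|^{-2H}\psi_{tt'}$, where the sum runs over unordered
pairs of spikes at distance at most $R$. For every $u\in\cU_s$,
\[
 \ip{A\tr u}{Sf}=\ip uf\ge\sum|s_t-s_{t'}|\,|t-t'|^{-2H}.
\]
By the law of large numbers, the right side is at least $\rho^2IN/4$ w.h.p.

Given $T$, the vector $f$ is linear in the independent signs. Hence
\[
 \Ex|Sf|^2\le C\rho N\,\Ex\Big(\sum_{z\in T,\ 0<|z|\le R}|z|^{-H}\Big)^2
 \le C\rho N(\rho I+\rho^2R^dI)\le C\rho^2IN .
\]
At fixed $\rho$, resampling one innovation changes $f$ by a bounded amount on a
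bounded neighborhood of that site. By translation invariance, the entries of
$S\tr Sf$ have bounded second moments. The Efron--Stein inequality therefore
gives $\operatorname{Var}|Sf|^2=O(N)$, so $|Sf|^2\le C\rho^2IN$ w.h.p. The
Cauchy--Schwarz inequality now yields (\ref{pairs}).

Fix $\xi$ satisfying (\ref{pairs}). Let $\lambda A\tr u$ be the projection of
$g$ onto $\cC^\circ$, and put $\bar\lambda=\Ex_g\lambda$. By convexity,
$\Ex_g(\lambda u)\in\bar\lambda\,\cU_s$. Jensen's inequality and (\ref{pairs})
give
\[
 \sqrt\delta\ge|\Ex_g(g-\lambda A\tr u)|\ge c\bar\lambda R_*^{-m}\sqrt N .
\]
Let $\Pi$ project onto $|\omega|\le1/R_*$, so that $\|\Pi A\tr\|\le CR_*^{-m}$.
Then
\[
 c\sqrt{NR_*^{-d}}\le\Ex|\Pi g|\le\sqrt\delta+C\bar\lambda R_*^{-m}\sqrt N
 \le C\sqrt\delta .
\]
Thus $\delta\ge c\Psi N$, and Theorem~\ref{lone} is proved.

\section{Summary and discussion}

For the sources (\ref{model}) with $m>d/2$ and small $\rho$, we have found the
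order of the best reconstruction limit that a convex cost independent of $F$ can
reach. It changes at $m=d/2+2$: a logarithm is unavoidable below this order, an
iterated logarithm at it, and neither above it.

The $\ell_1$ cost has the optimal order precisely when $m<d$ or $m=d\le3$. In
the remaining cases its loss comes from close pairs of innovations with opposite
signs, which (\ref{cost}) treats at their own scale. The $\ell_1$ program is also
ordinary sparse reconstruction of $\xi$ with the correlated matrix $FS$, so
Theorem~\ref{lone} bears on the universality question of \cite{TK}. The
deviation from the uncorrelated limit found there was about two percent at
$\rho=0.5$. In our family the ratio of the two limits tends, as $\rho\to0$, to
infinity for $m>d$ and to zero for $d/2+2<m<d$.

The proofs of success use only the locations of the spikes, and they use the
lower bound on $|\hat A|$ only for $|\omega|>1/R$. They therefore also cover the
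plain $m$-th difference in $d=1$, with arbitrary amplitudes independent of $F$.
In particular, periodic discrete splines of a fixed degree at least two, whose
knots form a Bernoulli set of small density $\rho$, are recovered w.h.p.\ by
(\ref{cost}) from $C\rho N$ measurements.

The lower bounds are narrower. They concern exact recovery and the linear model
(\ref{model}), which does not contain the pausing process of \cite{TK} itself.
We have not determined the constants, nor treated $m\le d/2$ or noisy
measurements.

\end{document}
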